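# Weighted routing in planar graphs with terminals on few faces

Claude

*Autonomous unpublished manuscript*

We study the weighted routing problem of Grötschel, Martin and Weismantel, that is, the problem of packing Steiner trees of minimum total weight into a graph with edge capacities. Suppose that the graph is planar and all terminals lie on the outer face, as in channel and switchbox routing. We show that the linear programming relaxation can be rounded in expected polynomial time so that the weight grows by a factor of at most $1+\varepsilon$ and the capacities are exceeded by a factor of $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. This factor depends neither on the graph nor on the number or size of the nets. If the terminals lie on $q$ faces, a given fractional solution can be rounded with the same guarantee, with $q/\varepsilon$ in place of $1/\varepsilon$. The dependence on $\varepsilon$ is optimal relative to the relaxation, and for $\varepsilon=0$ it is $\mathcal{NP}$-hard to achieve any constant factor. For two-terminal nets on the outer face, an additive excess of $O(\varepsilon^{-1}\log(2/\varepsilon))$ suffices.

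*Key words:* Routing in VLSI-design, Steiner tree packing, planar graph, randomized rounding, Lipschitz extension.

## 1. Introduction

Grötschel, Martin and Weismantel [13] model the wiring of a chip by the following problem.

**Problem 1.1.** (Weighted routing)

*Instance:* A graph $G=(V,E)$, positive integer capacities $c_e$, non-negative weights $w_e$, and nets $T_1,\dots,T_N\subseteq V$, each with at least two terminals.

*Problem:* Choose for each $k$ a tree $S_k$ containing $T_k$, so that every edge $e$ lies in at most $c_e$ trees and $\sum_k w(S_k)$ is minimum.

We call any choice of one Steiner tree per net a *tree system*. The *load* of an edge is the number of trees containing it, and the *congestion* is the largest ratio of load to capacity. A *routing* is a tree system of congestion at most one.

A *fractional routing* assigns to each net a probability distribution on its Steiner trees, and its load $x_e$ is the expected number of trees containing $e$. We write $\mathrm{LP}$ for the minimum of $w^Tx$ over fractional routings with $x\le c$. In the terms of [13], this is the bound given by the capacity inequalities together with all inequalities of the $N$ separate Steiner tree polyhedra.

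The branch and cut algorithm of [13] is designed for grids with all terminals on the outer face. On seven benchmark switchboxes its linear programming bound is within 0.7% of the best routing found. Such a guarantee is known only after the computation. We ask what can be guaranteed in advance. Some excess over the capacities has to be allowed, since deciding whether a routing exists is $\mathcal{NP}$-complete even for two-terminal nets on the outer face of a planar graph [20].

Without weights, this case is well understood. If every net is replaced by the pairs of its cyclically consecutive terminals, the theorem of Okamura and Seymour [18] gives congestion two. Chekuri, Shepherd and Weibel [6] obtain congestion $O(q)$ for two-terminal nets on $q$ faces. These arguments rely on the cut condition and do not control the weight. Related rounding results concern packings of multiway cuts [2] and flows whose paths do not cross [5].

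With weights, there are exact algorithms for special cases such as dense two-terminal channels [11], and there are heuristics [3]. To our knowledge, the best general guarantee, even for one face, has been the randomized rounding of Raghavan and Thompson [19]. Let $\tau(z)$ be the least integer $\tau\ge2$ with $\tau^\tau\ge z$, so that $\tau(z)=\Theta(\log z/\log\log z)$ for large $z$. Randomized rounding gives weight $(1+\varepsilon)\mathrm{LP}$ with congestion $O(\tau(|E|/\varepsilon))$.

We remove the dependence on the size of the graph. Sections 2 and 3 provide the tools. In Section 4 we obtain weight $(1+\varepsilon)\mathrm{LP}$ with congestion $O(\tau(q/\varepsilon))$ for arbitrary nets whose terminals lie on $q$ faces of a plane graph. We also show that in every planar graph the weights cost only a constant factor and an additive $O(\tau(1/\varepsilon))$ over the congestion of unweighted rounding. Section 5 gives an additive bound for two-terminal nets on the outer face. In Section 6 we show that the order $\tau(1/\varepsilon)$ is optimal relative to $\mathrm{LP}$, and that optimal weight with constant congestion is $\mathcal{NP}$-hard to achieve. Our constants are large, and we make no claim of practical efficiency.

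The method is to keep a random tree system where it behaves well and to rebuild it elsewhere by Lipschitz extension in the dual graph. It is modelled on Lipschitz truncation in analysis [1].

## 2. Routings and the dual graph

Throughout, the constants in $O(\cdot)$ are absolute. The graph $G$ is given with a plane drawing, and we may assume that it is connected. For $a\in\mathbb Z^N$ let $\|a\|$ be the number of non-zero coordinates of $a$. Note that $\|a+a'\|\le\|a\|+\|a'\|$.

Orient the edges arbitrarily. For each net $k$, give one terminal the supply $|T_k|-1$, the other terminals the supply $-1$, and all remaining nodes the supply $0$. The total supply of a node set $W$ is then non-zero exactly if $W$ splits $T_k$.

A *flow system* is a map $y:E\to\mathbb Z^N$ whose $k$-th coordinate is a flow with these supplies, negative values being allowed. Every Steiner tree for $T_k$ carries a unique such flow. Conversely, the support of such a flow meets every cut that splits $T_k$, and so it contains a Steiner tree. Hence a flow system $y$ yields a tree system with loads at most $\|y_e\|$.

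Let $G^*=(V^*,E)$ be the dual graph, with every edge directed from its right face to its left face. For a walk $P$ in $G^*$, let $y(P)$ be the signed sum of $y$ along $P$. A *potential* is a map $g:V^*\to\mathbb Z^N$, and we put $(\nabla g)_e=g(v)-g(u)$ if $e$ leads from $u$ to $v$. Since $\nabla g$ is a circulation in $G$, the map $y+\nabla g$ is again a flow system.

Let $x$ be the load of a fractional routing, and give the edges of $G^*$ lengths $\lambda_e\ge x_e$. We write $|P|$ for the length of a walk and $d$ for the distance. Define
$$D_y(u,v)=\inf\{\,|P|+\|y(P)\| : P\text{ is a walk from }u\text{ to }v\,\}.$$
This function is symmetric and satisfies the triangle inequality.

**Lemma 2.1.**

*(i) If $P$ is a closed walk, then $y(P)$ is the same for all flow systems $y$, and $\|y(P)\|\le|P|$.*

*(ii) If $P$ leads from $u$ to $v$, then $\|y(P)\|\le|P|+D_y(u,v)$.*

**Proof.** A cycle of $G^*$ is a cut $\delta(W)$ of $G$, and the sum of $y$ along it is, up to sign, the supply vector of $W$. The sum along a closed walk is a sum over cycles, so its $k$-th coordinate depends only on the supplies of net $k$. If this coordinate is non-zero, every Steiner tree for $T_k$ has an edge on $P$. Net $k$ then contributes at least one to $\sum_{e\in P}x_e\le|P|$. This proves (i).

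If $Q$ is another walk from $u$ to $v$, then (i) gives $\|y(P)-y(Q)\|\le|P|+|Q|$, and (ii) follows. □

We use the following theorem on sparse covers; see also [10].

**Theorem 2.2.** (Busch, LaFortune and Tirthapura [4])

*There is an integer $\beta\ge1$ with the following property. For every connected planar graph with non-negative edge lengths and every $r>0$, one can find in expected polynomial time a family of node sets such that each set has diameter at most $\beta r$, each node lies in at most $\beta$ sets, and each closed ball of radius $r$ is contained in one of the sets.*

We call such a family an *$r$-cover*. In each of its sets $U$ we fix a *centre* $z_U\in U$, and we write $\bar U$ for the complement of $U$. The distance to the empty set is infinite. The next lemma is a standard consequence.

**Lemma 2.3.**

*For every such graph and every $\Delta>0$ one can generate a random map $\pi$ from nodes to nodes with $d(v,\pi(v))\le\Delta$ and $\Pr[\pi(u)\ne\pi(v)]\le2\beta^2d(u,v)/\Delta$ for all $u,v$.*

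**Proof.** Take an $r$-cover with $r=\Delta/\beta$, order it, and choose $\theta$ uniformly in $(0,r)$. Let $\pi(v)$ be the centre of the first set $U$ with $d(v,\bar U)>\theta$. If $\pi(u)\neq\pi(v)$, then $\theta$ lies between $d(u,\bar U)$ and $d(v,\bar U)$ for one of the at most $2\beta$ sets containing $u$ or $v$. These two numbers differ by at most $d(u,v)$. □

## 3. An extension lemma

Lee and Naor [15] showed that Lipschitz maps from subsets of planar graphs into normed spaces can be extended with a constant loss. Their extension averages the given values, whereas we need integral ones. We use covers of Whitney type, as Lang and Schlichenmaier [14] do, and interpolate by switching one coordinate at a time.

**Lemma 3.1.**

*Let $H$ be a connected planar graph with non-negative edge lengths and distance $d$. Let $A$ be a non-empty node set and $K,t\ge1$. Suppose that $F:A\to\mathbb Z^N$ satisfies*
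$$\|F(a)-F(a')\|\le K(d(a,a')+t)\quad\text{for all }a,a'\in A.$$
*Then $F$ can be extended in expected polynomial time to a map $\Phi$ on all nodes such that $\|\Phi(u)-\Phi(v)\|=O(K(d(u,v)+t))$ for all $u,v$.*

**Proof.** Put $\rho(v)=d(v,A)+t$, $m=3\beta$ and $\Lambda=12m^3K$. For each $j\ge0$ with $r_j:=2^jt\le\max\rho$, take an $r_j$-cover. Sets from different covers are regarded as distinct, and all sets are put in a fixed order.

*(1) Weights and anchors.*

For a set $U$ of the $j$-th cover define
$$\varphi_U(v)=\max\bigl\{0,\ \min\{d(v,\bar U),\ \rho(v)-r_j/2,\ 4r_j-\rho(v)\}\bigr\}.$$
This function is 1-Lipschitz. Call $U$ *active* at $v$ if $\varphi_U(v)>0$. In that case $v\in U$ and $\rho(v)/4<r_j<2\rho(v)$, so at most $m$ sets are active at $v$. If $r_j\le\rho(v)<2r_j$ and $U$ contains the ball of radius $r_j$ around $v$, then $\varphi_U(v)\ge r_j/2$. Hence $\max_U\varphi_U(v)\ge\rho(v)/4$.

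Let $a_U$ be a node of $A$ nearest to $U$, and put $F_U=F(a_U)$. Let $a(v)$ be a node of $A$ nearest to $v$, with $a(v)=v$ on $A$. If $U$ is active at $v$, then $d(v,a_U)\le\beta r_j+\rho(v)\le m\rho(v)$. For $U,U'$ active at $v$ we therefore have
$$\|F_U-F_{U'}\|\le3mK\rho(v),\qquad \|F_U-F(a(v))\|\le3mK\rho(v).\tag{3.1}$$

*(2) The interpolation.*

For a non-empty family $\mathcal S$ of sets, let $I(\mathcal S)$ be the set of coordinates in which the vectors $F_U$, $U\in\mathcal S$, do not all agree. Put
$$\operatorname{gap}_{\mathcal S}(v)=\max\Bigl\{0,\ \min_{U\in\mathcal S}\varphi_U(v)-\max_{U\notin\mathcal S}\varphi_U(v)\Bigr\},$$
where an empty maximum is $0$. This function is 2-Lipschitz.

The families with positive gap at $v$ consist of active sets and form a chain of at most $m$ families. Their gaps add up to $\max_U\varphi_U(v)$. So one of them, say $\mathcal S(v)$, has gap at least $\rho(v)/(4m)$.

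We say that $\mathcal S$ *claims* at $v$ the first $\lfloor\Lambda\operatorname{gap}_{\mathcal S}(v)\rfloor$ coordinates of $I(\mathcal S)$, or all of them if there are fewer. By (3.1),
$$|I(\mathcal S(v))|\le3m^2K\rho(v)=\Lambda\rho(v)/(4m).$$
Thus $\mathcal S(v)$ claims all of $I(\mathcal S(v))$ at $v$.

Define $\Psi(v)\in\mathbb Z^N$ as follows.

- If coordinate $k$ is claimed at $v$, take the largest family that claims it, let $U$ be its first member, and put $\Psi(v)_k=(F_U)_k$.
- Otherwise all $F_U$ with $U\in\mathcal S(v)$ agree in coordinate $k$, and $\Psi(v)_k$ is their common value.

Every coordinate of $\Psi(v)$ is taken from a set active at $v$. So (3.1) yields
$$\|\Psi(v)-F(a(v))\|\le3m^2K\rho(v).\tag{3.2}$$

*(3) $\|\Psi(u)-\Psi(v)\|=O(K(d(u,v)+t))$ for all $u,v$.*

If $d(u,v)\ge\rho(v)/(8m)$, then $\rho(u)$, $\rho(v)$ and $d(a(u),a(v))$ are all $O(d(u,v))$. The claim follows from (3.2) and the hypothesis on $F$.

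Otherwise $\mathcal S(v)$ has positive gap at $u$ as well. Then one of $\mathcal S(u)$ and $\mathcal S(v)$ contains the other, so they have a common member. Consequently $\Psi(u)_k=\Psi(v)_k$ whenever $k$ is claimed by the same families at $u$ and at $v$, including the case that it is claimed by none. At most $2m$ families have positive gap at $u$ or $v$. For each of them, the claims at $u$ and at $v$ differ in at most $2\Lambda d(u,v)+1$ coordinates. This proves (3).

Finally let $\Phi=F$ on $A$ and $\Phi=\Psi$ elsewhere. By (3.2), $\|\Phi(v)-\Psi(v)\|\le3m^2Kt$ for every $v$, and the lemma follows. □

## 4. Rounding fractional routings

We now come to the main result. A fractional routing is given by listing its trees of positive probability.

**Theorem 4.1.**

*Let $G$ be a plane graph, and suppose that every terminal lies on one of $q$ given faces. Let $x$ be the load of a given fractional routing, let $0<\varepsilon<1$, and let $L\ge2$ and $s\ge1$ be integers with $L^s\ge q/\varepsilon$. Then one can generate in expected polynomial time a random tree system such that, for every edge $e$,*

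*(i) the load of $e$ is always $O(Lx_e+s)$;*

*(ii) the expected load of $e$ is at most $(1+\varepsilon)x_e$.*

The choice $L=2$ gives loads $O(x_e+\log(2q/\varepsilon))$. The choice $L=s=\tau(q/\varepsilon)$ gives congestion $O(\tau(q/\varepsilon))$ when $x\le c$.

For the next three lemmas we fix a number $t\ge1$ and lengths $\lambda_e\ge Lx_e$ on $G^*$. A flow system $y$ is *regular on* $A\subseteq V^*$ if $D_y(u,v)=O(d(u,v)+t)$ for all $u,v\in A$. By Lemma 2.1 (ii), it then satisfies $\|y(P)\|=O(|P|+t)$ for every walk $P$ with both ends in $A$. The implied constant will be enlarged only a fixed number of times.

Draw the trees $S_1,\dots,S_N$ independently from the fractional routing, and let $y$ be their flow system. Independently, apply Lemma 2.3 to $G^*$ with $\Delta=1/4$. Fix a shortest path between every two faces, and let $P_v$ be the one from $\pi(v)$ to $v$. Take $r_j$-covers of $G^*$ for $r_j=2^jt$, $j=0,1,\dots$, up to the first $r_j$ that exceeds the diameter.

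A face $v$ is *good* if it passes the following tests:

- $\|y(P_v)\|\le4\beta r_0$.
- For every $j$ and every set $U$ of the $j$-th cover that contains $\pi(v)$, the fixed path $P$ from $\pi(v)$ to $z_U$ has $\|y(P)\|\le4\beta r_j$.

Let $A$ be the set of good faces, and put $\kappa=3\beta L^{-t}$.

**Lemma 4.2.**

*The flow system $y$ is regular on $A$. Every face lies outside $A$ with probability at most $\kappa$, even conditionally on $\pi$ and on any one tree $S_k$.*

**Proof.** Let $u,v\in A$, and let $j$ be the least index with $r_j\ge d(\pi(u),\pi(v))$. Then $r_j=O(d(u,v)+t)$, and some set $U$ of the $j$-th cover contains both $\pi(u)$ and $\pi(v)$. Joining the four tested paths through $u,\pi(u),z_U,\pi(v),v$ shows that $D_y(u,v)=O(r_j)$.

A path $P$ tested against the bound $4\beta r_j$ has length at most $\beta r_j$. So $\|y(P)\|$ is a sum of independent indicator variables, one for each net, with total mean at most $\beta r_j/L$. If the test fails, the nets other than $k$ contribute at least $3\beta r_j$. By the Chernoff bound this has probability at most
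$$\bigl(\mathrm e/(3L)\bigr)^{3\beta r_j}\le L^{-r_j}.$$
The sum over all tests is at most $L^{-t}+\beta\sum_{j\ge0}L^{-2^jt}\le\kappa$. □

A *repair* is a potential $g$ that vanishes on $A$ and makes $y+\nabla g$ regular on all of $V^*$. The next lemma is the only place where the position of the terminals matters.

**Lemma 4.3.**

*Suppose that the terminals lie on the faces $o_1,\dots,o_q$. There is a set $Z$ of at most $q$ faces, not depending on the random choices, such that a repair can be computed whenever $Z\subseteq A$.*

**Proof.** Let $Q_1$ consist of the single node $z_1=o_1$. For $i\ge2$, let $Q_i$ be a shortest path in $G^*$ from $o_i$ to $Q_1\cup\dots\cup Q_{i-1}$ that meets this union only in its last node $z_i$. Let $\Gamma$ be the node set of the connected graph $Q_1\cup\dots\cup Q_q$. Put $Z=\{z_1,\dots,z_q\}$, and suppose that $Z\subseteq A$.

*(1) There is a potential $g_1$, vanishing on $A$, such that $y'=y+\nabla g_1$ is regular on $A\cup\Gamma$.*

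Fix $i$. Form a tree $H_i$ by attaching to every node $v$ of $Q_i$ a new leaf. The new edge has length $d(v,A)$ and stands for a shortest path from $v$ to a nearest face $a(v)\in A$. Every path of $H_i$ thus stands for a walk of the same length in $G^*$.

As $H_i$ is a tree, there is a map $F_i$ on its nodes whose differences are the sums of $y$ along these walks. Let $A_i$ consist of the new leaves and the nodes of $Q_i$ that lie in $A$. Since $y$ is regular on $A$, Lemma 3.1 applies to the restriction of $F_i$ to $A_i$, with $K=O(1)$. Let $\Phi_i$ be the extension.

Put $g_1=\Phi_i-F_i$ on $Q_i$ for each $i$, and $g_1=0$ outside $\Gamma$. These values vanish on $A$. Different paths meet only in $Z\subseteq A$, so $g_1$ is well defined.

Along the walks represented in $H_i$, the sums of $y'$ are the differences of $\Phi_i$. As $Q_i$ is a shortest path, $y'$ is regular on $Q_i$. Moreover $D_{y'}(v,a(v))=O(d(v,A)+t)$ for $v\in Q_i$. On $A$ we have $D_{y'}=D_y$, and $d(a(v),a)\le2d(v,a)$ for $a\in A$. The triangle inequality gives
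$$D_{y'}(v,a)=O(d(v,a)+t)\quad\text{for }v\in\Gamma,\ a\in A.\tag{4.1}$$

It remains to consider $u\in Q_j$ and $v\in Q_i$ with $j<i$. By the choice of $Q_i$ we have $d(v,z_i)\le d(v,u)$, and hence $d(u,z_i)\le2d(u,v)$. Applying (4.1) twice with $a=z_i$ gives $D_{y'}(u,v)=O(d(u,v)+t)$. None of the constants depends on $q$.

*(2) There is a potential $g_2$, vanishing on $A\cup\Gamma$, such that $y''=y'+\nabla g_2$ is regular on $V^*$.*

Form a planar graph $H$ from $G^*$ by splitting every node of $\Gamma$ into leaves, one for each incident edge end. A cycle of $H$ is a cycle of $G^*$ that avoids $\Gamma$. The connected graph $\bigcup_iQ_i$ lies on one side of it, and so do the faces $o_i$ and all terminals. The corresponding cut splits no net, so the sum of $y'$ along the cycle is zero. Hence $y'=\nabla F$ on $H$ for some map $F$.

Let $B$ be the set of nodes of $H$ that come from $A\cup\Gamma$. It meets every component of $H$, because $G^*$ is connected. By (1), Lemma 3.1 applies in each component to the restriction of $F$ to $B$, with $K=O(1)$. Let $\Phi$ be the extension. The difference $g_2=\Phi-F$ vanishes on $B$, so it defines a potential on $G^*$. We have $y''=\nabla\Phi$ on $H$.

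Let $P$ be a shortest path in $G^*$. If no inner node of $P$ lies in $\Gamma$, then $P$ is a path of $H$, and $\|y''(P)\|=O(|P|+t)$. Otherwise split $P$ at its first and last nodes in $\Gamma$. The two outer parts are paths of $H$, and the middle part is covered by (1). So the same bound holds.

Thus $g_1+g_2$ is a repair. □

A repair bounds all loads. It may, however, use an edge with very small $x_e$ too often, and such an edge may be very expensive. One more change of potential prevents this.

**Lemma 4.4.**

*Let $\mathcal E$ be an event on which a repair $g$ is given. On $\mathcal E$ one can compute a flow system $\hat y$ such that, for every edge $e$,*
$$\|\hat y_e\|=O(\lambda_e+t),\qquad \mathbb E\bigl[\|\hat y_e\|\,\mathbf 1_{\mathcal E}\bigr]\le x_e+O(\kappa t\lambda_e).$$

**Proof.** Let $y''=y+\nabla g$. Put $h(v)=0$ for $v\in A$ and $h(v)=-y''(P_v)$ otherwise, and let $\hat y=y''+\nabla h$. Regularity gives $\|h(v)\|=O(t)$ and $\|y''_e\|=O(\lambda_e+t)$. This proves the first bound.

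Let $e$ lead from $u$ to $v$. If both faces are good, then $\hat y_e=y_e$. Since $\mathbb E\|y_e\|\le x_e$, it suffices to bound the contribution of the event $\hat y_e\ne y_e$.

If $\lambda_e\ge1/2$, this contribution is at most $2\kappa\cdot O(\lambda_e+t)=O(\kappa t\lambda_e)$.

Now let $\lambda_e<1/2$. Suppose that $\pi(u)=\pi(v)$ and that no tree $S_k$ contains $e$. Then $P_u$, $e$ and the reverse of $P_v$ form a closed walk of length less than one. By Lemma 2.1 (i), every flow system sums to zero along it. As $y_e=0$, we get $y(P_u)=y(P_v)$. So $u$ and $v$ are either both good or both not good. In the latter case
$$\hat y_e=y''(P_u)+y''_e-y''(P_v)=0=y_e.$$

Hence $\hat y_e\ne y_e$ requires two things: one of $u,v$ is not good, and either $\pi(u)\ne\pi(v)$ or $e\in S_k$ for some $k$. By Lemmas 2.3 and 4.2 this has probability at most $2\kappa(8\beta^2\lambda_e+x_e)=O(\kappa\lambda_e)$. The load in this event is $O(t)$. □

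**Proof of Theorem 4.1.** Take $\lambda=Lx$ and $t=Cs$, where $C\ge3$ is a constant. Repeat the random choices until $Z\subseteq A$. Each trial succeeds with probability at least $1-q\kappa$. Then apply Lemmas 4.3 and 4.4. This gives (i), and the expected load of $e$ is at most
$$x_e\,\frac{1+O(\kappa tL)}{1-q\kappa}.$$
Since $sL\le L^{2s}$ and $qL^{-s}\le\varepsilon$, both $q\kappa$ and $\kappa tL$ are $O(C2^{-C}\varepsilon)$. A sufficiently large absolute constant $C$ gives (ii), and it makes the expected number of trials at most two. □

**Corollary 4.5.**

*Fix $q$, and consider Problem 1.1 for plane graphs with all terminals on $q$ given faces. There is an algorithm that, given $0<\varepsilon<1$, either proves that no routing exists or returns a tree system of weight at most $(1+\varepsilon)\mathrm{LP}$ and congestion $O(\tau(q/\varepsilon))$. Its expected running time is polynomial in the input size and $1/\varepsilon$.*

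**Proof.** The separation problem for the dual of our linear program is a Steiner tree problem with non-negative weights and terminals on $q$ faces. For fixed $q$ it can be solved in polynomial time [9]. So the ellipsoid method [12] either proves infeasibility or finds an optimal fractional routing with polynomially many trees.

Apply Theorem 4.1 with $\varepsilon/2$ in place of $\varepsilon$ and $L=s=\tau(2q/\varepsilon)$. By Markov's inequality, the weight is at most $(1+\varepsilon)\mathrm{LP}$ with probability at least $\varepsilon/4$. Repeat until this happens. □

For terminals in arbitrary position, the same lemmas reduce weighted rounding to unweighted rounding.

**Theorem 4.6.**

*Let a plane graph and a list of nets be given. Let $\alpha\ge1$ be such that, for every fractional routing with load $x'$, there is a tree system with loads at most $\alpha\lceil x'_e\rceil$. Then, for every fractional routing with load $x$ and every $0<\varepsilon<1$, there is a random tree system with loads $O(\alpha+\tau(1/\varepsilon))\cdot(x_e+1)$ and expected loads at most $(1+\varepsilon)x_e$.*

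**Proof.** We first construct an auxiliary flow system. Use the lengths $x$ and choose $\pi$ as above. For a random tree system with flow system $y$, consider $y+\nabla h$, where $h(v)=-y(P_v)$ for all faces $v$. For fixed $\pi$, Steiner trees chosen in the supports of its coordinates define a fractional routing with loads $x'_e\le x_e+1/2$.

As in Lemma 4.4, $x'_e=0$ if $x_e<1/2$ and both ends of $e$ in $G^*$ have the same image under $\pi$. So $\mathbb E\lceil x'_e\rceil=O(x_e)$ by Lemma 2.3. The hypothesis now gives a random flow system $\sigma$ with
$$\|\sigma_e\|\le\alpha(x_e+2),\qquad \mathbb E\|\sigma_e\|=O(\alpha x_e).$$

Fix $\sigma$, put $\lambda_e=Lx_e+\|\sigma_e\|$, and draw $y$, $\pi$ and $A$ afresh. By Lemma 2.1 (i), $y-\sigma=\nabla F$ for some potential $F$. Since $\|\sigma(P)\|\le|P|$ for every walk $P$, Lemma 3.1 applies to the restriction of $F$ to $A$, with $K=O(1)$. Let $\Phi$ be the extension, or $\Phi=0$ if $A$ is empty. Then $y+\nabla(\Phi-F)=\sigma+\nabla\Phi$ is regular on $V^*$, so $\Phi-F$ is a repair.

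Lemma 4.4 gives loads $O(Lx_e+\alpha(x_e+2)+t)$ and expected loads at most $x_e(1+O(\kappa t(L+\alpha)))$. Take $L=\tau(\alpha/\varepsilon)$ and $t=CL$ with a large constant $C$, as before. Since $\tau(\alpha/\varepsilon)\le\tau(\alpha)+\tau(1/\varepsilon)$, the theorem follows. □

## 5. Two-terminal nets

For paths with both ends on the outer face, the constant factor in front of $x_e$ can be removed.

**Theorem 5.1.**

*Let $G$ be a plane graph in which every net has two terminals, both on the outer face. Given a fractional routing with load $x$ and $0<\varepsilon<1$, one can generate a random path system with loads at most $x_e+O(\varepsilon^{-1}\log(2/\varepsilon))$ and expected loads at most $(1+\varepsilon)x_e$. The expected time is polynomial in the input size and $1/\varepsilon$.*

We use the theorem of Okamura and Seymour [18] for such instances. Let $c'$ be non-negative integer capacities. Suppose that at every node the total capacity of the incident edges has the same parity as the number of nets ending there. Suppose also that the capacity of every cut is at least the number of nets it splits. Then a routing within $c'$ exists and can be found in polynomial time. In a connected graph it suffices to check the inclusionwise minimal cuts.

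**Lemma 5.2.**

*In the setting of Theorem 5.1, let two paths be given for every net, and let $x_e$ be half the number of these paths that contain $e$. For $0<\eta<1$ one can generate a random path system with loads at most $x_e+O(\eta^{-1}\log(2/\eta))$ and expected loads at most $(1+\eta)x_e$.*

**Proof.** Let $R\ge2$ be an integer and $\gamma=\lceil\sqrt{3R\ln R}\,\rceil$.

*(1) Preparation.*

Draw $G$ in a disc, and join the terminals to the boundary by disjoint arcs in the outer face. Extend the paths along these arcs and perturb them into curves in general position that cross only near nodes of $G$. If two curves cross twice, exchange their parts between two crossings. If a loop arises, remove it. Each step lowers the total load, or keeps it and lowers the number of crossings. So after polynomially many steps the curves are simple, any two cross at most once, and no load has increased.

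Delete the unused edges and treat the components separately. We may thus assume that $G$ is connected and $x_e\ge1/2$ for all $e$.

Let $H$ be the planar graph whose nodes are the regions into which $G$ and the arcs cut the disc, and whose edges are dual to those of $G$. Choose one of the two paths of each net uniformly and independently, and let $\ell_e$ be the resulting load. Let $n(u,v)$ be the number of chosen paths that separate the regions $u$ and $v$, and put $\bar n(u,v)=\mathbb E\,n(u,v)$. Both functions satisfy the triangle inequality. For an edge $e=uv$ of $H$ they take the values $\ell_e$ and $x_e$.

*(2) Good regions.*

Apply Lemma 2.3 to each component of $H$, with lengths $x$ and $\Delta=R$. Let $\mathcal P(v)$ be the set of all given paths that separate $v$ from $\pi(v)$. It has at most $2R$ members. These cross pairwise at most once, so they cut the disc into $O(R^2)$ parts. Hence there are only $O(R^2)$ distinct sets $X=\mathcal P(v)\setminus\mathcal P(u)$ with $\pi(u)=\pi(v)$.

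Call $v$ *good* if, in each such set $X$, the number of chosen paths differs from $|X|/2$ by at most $\gamma$. By Hoeffding's inequality one set fails with probability at most $2\exp(-\gamma^2/R)\le2R^{-3}$. So, given $\pi$, a region is good with probability $1-O(1/R)$.

If $\pi(u)=\pi(v)$, the paths separating $u$ from $v$ form the symmetric difference of $\mathcal P(u)$ and $\mathcal P(v)$. If both regions are also good, it follows that
$$|n(u,v)-\bar n(u,v)|\le2\gamma.\tag{5.1}$$

*(3) New capacities.*

An edge $e=uv$ is *ordinary* if $u$ and $v$ are good and $\pi(u)=\pi(v)$. Otherwise it is *special*. For an ordinary edge put $c'_e=\ell_e$. For a special edge let $c'_e$ be the integer in $[x_e+4\gamma,\,x_e+4\gamma+2)$ with the parity of $\ell_e$.

By (5.1), $c'_e\le x_e+4\gamma+2$ for all $e$. We have $\Pr[\pi(u)\ne\pi(v)]=O(x_e/R)$ and $x_e\ge1/2$, so
$$\mathbb E\,c'_e\le x_e+O(x_e/R)(4\gamma+2)+O(1/R)(x_e+4\gamma+2)=(1+O(\gamma/R))\,x_e.$$

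*(4) There is a routing within $c'$.*

The parity condition holds because $c'\equiv\ell\pmod 2$. A minimal cut that splits some net is a path $P$ in $H$ between two regions $a,b$ on the boundary of the disc. Whether a path of a net separates $a$ from $b$ depends only on its terminals. So the cut splits exactly $n(a,b)=\bar n(a,b)$ nets.

If all edges of $P$ are ordinary, its capacity is $\sum_{e\in P}\ell_e\ge n(a,b)$. Otherwise $P$ consists of $p\ge1$ special edges and at most $p+1$ subpaths of ordinary edges. Apply (5.1) to the ends of each subpath, and use the triangle inequality for $\bar n$. The capacity of $P$ is then at least
$$\bar n(a,b)+4\gamma p-2\gamma(p+1)\ge\bar n(a,b).$$

The lemma follows by taking $R$ to be a sufficiently large constant multiple of $\eta^{-2}\log(2/\eta)$. □

**Proof of Theorem 5.1.** We round by repeated halving, as in discrepancy theory [17]. We may assume that all trees of the fractional routing are paths. Let $2^J$ be the least power of two that is at least the number of listed paths.

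For each net, divide $[0,2^J)$ into intervals proportional to the probabilities of its paths. Take one copy of a path for each point of $\theta+\mathbb Z$ in its interval, where $\theta$ is uniform in $[0,1)$. This gives $2^J$ paths per net. Their load on $e$, divided by $2^J$, is at most $x_e+1$ and has mean $x_e$.

For $j=J,\dots,1$, regard the $2^j$ paths of a net as pairs of paths for $2^{j-1}$ copies of this net. Apply Lemma 5.2 with $\eta_j=\varepsilon/(4j^2)$. Altogether, the normalized load grows by at most
$$\sum_{j\ge1}2^{1-j}\,O\bigl(\eta_j^{-1}\log(2/\eta_j)\bigr)=O\bigl(\varepsilon^{-1}\log(2/\varepsilon)\bigr).$$
Its mean grows by a factor of at most $\prod_j(1+\eta_j)\le\exp(\varepsilon/2)\le1+\varepsilon$. □

## 6. Lower bounds

Finally we show that the congestion has to grow as $\varepsilon$ tends to zero. Nested intervals underlie the lower bounds of Leighton, Rao and Srinivasan [16] for directed graphs and of Chuzhoy and Naor [7] for scheduling. The following lemma realizes them by shortest paths in an undirected plane graph.

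**Lemma 6.1.**

*Let the $n$ non-root nodes of a rooted tree be partitioned into classes $C_1,\dots,C_N$, so that every proper non-root ancestor of a node lies in a class of smaller index. One can construct in polynomial time a plane graph with non-negative integer weights and $N$ two-terminal nets on the outer face such that:*

*(i) the shortest paths of net $k$ correspond one-to-one to the nodes of $C_k$, and their weight is less than $6n$;*

*(ii) a set of these paths has a common edge if and only if the corresponding nodes lie on one path from the root.*

**Proof.** By depth-first search, assign to the non-root nodes $\omega$ intervals $[a_\omega,b_\omega]$ with distinct endpoints in $\{1,\dots,2n\}$. The interval of a descendant lies inside that of its ancestor, and incomparable nodes have disjoint intervals. The *lane* of $\omega\in C_k$ is the polygonal line through
$$(a_\omega+2nk,\,-2n),\quad(a_\omega,0),\quad(b_\omega,0),\quad(b_\omega-2nk,\,2n).$$

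The union of the lanes is a plane graph whose nodes are their ends, corners and crossing points. Lanes overlap only on the horizontal axis, so (ii) holds for lanes. The lower ends of the lanes of one class are consecutive, and so are their upper ends. Join the lower ends of class $k$ to a new terminal below the drawing, and the upper ends to a new terminal above it. All terminals then lie on the outer face.

For a point $z$ of the strip containing the lanes, let $f_\omega(z)$ be $-1$, $0$ or $1$ according as $z$ lies to the left of, on, or to the right of the lane of $\omega$. Give each edge $uv$ of a lane the weight $\sum_\omega|f_\omega(u)-f_\omega(v)|$. Give each edge at a terminal the weight $2n$.

Let $\omega\in C_k$ and $\omega'\in C_l$, and follow the lane of $\omega'$ upwards. If $k=l$, then $f_\omega$ is constant. If $k\ne l$, we claim that $f_\omega$ runs monotonically from one of the values $\pm1$ to the other.

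Suppose first that $k<l$. On both slanted segments the horizontal offset from the lane of $\omega$ decreases. It is positive at the bottom and negative at the top. If the two intervals are disjoint, its sign does not change in passing the axis. Otherwise $\omega'$ is a descendant of $\omega$, and the three segments have the signs $+,0,-$. For $k>l$ the offset increases, and disjoint intervals are treated in the same way. If $\omega$ is a descendant of $\omega'$, the sign is $-$ on the lower segment, runs through $-,0,+$ on the axis, and is $+$ on the upper segment. This proves the claim.

So a lane of class $k$, together with its two terminal edges, has weight $4n+2(n-|C_k|)<6n$. A path of net $k$ with more than two terminal edges has weight at least $6n$. Every other path of net $k$ pays at least $2$ for each $\omega\notin C_k$. It is therefore shortest only if all $f_\omega$ with $\omega\in C_k$ are constant on its inner nodes. These nodes then lie on one lane. By monotonicity, an edge with both ends on a lane belongs to that lane. This proves (i). □

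**Theorem 6.2.**

*For every integer $K\ge2$ there is a fractionally feasible plane instance, with unit capacities and two-terminal nets on the outer face, in which every tree system of weight at most $(1+K^{-4K})\mathrm{LP}$ has congestion at least $K$.*

**Proof.** Apply Lemma 6.1 to the complete $K$-ary tree of depth $K$. The classes are the sets of siblings, ordered by depth. Split every net equally among its $K$ shortest paths. Each edge lies on at most $K$ of all these paths, so the loads are at most one.

Hence $\mathrm{LP}$ is the sum of the shortest path weights. It is an integer, and $\mathrm{LP}\le6n^2/K\le12K^{2K}<K^{4K}$. A tree system of the stated weight thus has weight less than $\mathrm{LP}+1$, and so it contains a shortest path for each net. This selects a child of every inner node. Following these choices from the root gives $K$ paths with a common edge. □

Thus congestion $\Omega(\tau(1/\varepsilon))$ is necessary for weight $(1+\varepsilon)\mathrm{LP}$. For every fixed $q$, Corollary 4.5 is optimal up to a constant factor.

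The last theorem shows that the loss in weight cannot be avoided by using a stronger relaxation.

**Theorem 6.3.**

*Let $K$ be a fixed positive integer, and consider routable plane instances with unit capacities and two-terminal nets on the outer face. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm always finds a tree system of congestion less than $K$ whose weight is at most that of an optimal routing.*

**Proof.** Put $s=3^K$. By a theorem of Dinur, Regev and Smyth [8], it is $\mathcal{NP}$-hard to distinguish 3-uniform hypergraphs that are 2-colourable from those that are not $(4s+2)$-colourable. Here a colouring must leave no hyperedge monochromatic.

Given a hypergraph, we grow a rooted tree in $s$ rounds, together with certain node sets called *menus*. Initially the tree consists of the root, and the root forms the only menu. In each round we do the following for every menu $M$ of the previous round.

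- For each vertex $v$ of the hypergraph we create a class. It consists of one new child $\omega(v,\mu,a)$ of $\mu$ for every $\mu\in M$ and $a\in\{1,2\}$.
- For each $\mu\in M$, $a\in\{1,2\}$ and hyperedge $f$ we create the successor menu $(M\setminus\{\mu\})\cup\{\omega(v,\mu,a):v\in f\}$.

Menus have at most $2s+1$ members, so the tree has polynomial size. Order the classes by rounds and apply Lemma 6.1. A system of shortest paths then corresponds to a selection of one node from each class.

*(1) If the hypergraph has a 2-colouring $\chi$, there is a routing by shortest paths.*

Call a node *free* if neither it nor any of its ancestors is selected. We select round by round and keep a free member in every menu. If $\mu\in M$ is free, we select the nodes $\omega(v,\mu,\chi(v))$ from the classes created for $M$. A successor menu either still contains $\mu$, or contains the three nodes $\omega(v,\mu,a)$, $v\in f$. In the second case one of these is not selected, since $f$ is not monochromatic, and this node is free. No selected node has a selected proper ancestor, so the paths are edge-disjoint.

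*(2) If the hypergraph is not $(4s+2)$-colourable, every system of shortest paths has congestion at least $K$.*

For each menu $M$, the selection colours the vertices by at most $4s+2$ pairs $(\mu,a)$. Some hyperedge is monochromatic. So in some successor of $M$, one member is replaced by three selected children. Following such successors for $s$ rounds gives a ternary subtree with $s=3^K$ inner nodes, all of whose non-root nodes are selected. Its depth is at least $K$, so $K$ of the paths share an edge.

An algorithm as in the theorem would return, in case (1), a tree system of congestion less than $K$ whose weight is the sum of the shortest path weights. In case (2) no such system exists. Running the algorithm within its time bound and checking the output therefore distinguishes the two cases. □

## References

[1] E. Acerbi, N. Fusco, "Semicontinuity problems in the calculus of variations," *Archive for Rational Mechanics and Analysis* 86 (1984) 125–145.

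[2] S. Barman, S. Chawla, "Packing multiway cuts in capacitated graphs," *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms* (2009).

[3] U. Brandes, G. Neyer, D. Wagner, "Edge-disjoint paths in planar graphs with short total length," technical report, Universität Konstanz, 1996.

[4] C. Busch, R. LaFortune, S. Tirthapura, "Sparse covers for planar graphs and graphs that exclude a fixed minor," *Algorithmica* 69 (2014) 658–684.

[5] C. Chekuri, G. Naves, J. Poremba, F.B. Shepherd, "Uncrossed multiflows and applications to disjoint paths," *APPROX/RANDOM* (2026), arXiv:2511.00254.

[6] C. Chekuri, F.B. Shepherd, C. Weibel, "Flow-cut gaps for integer and fractional multiflows," *Journal of Combinatorial Theory B* 103 (2013) 248–273.

[7] J. Chuzhoy, J. Naor, "New hardness results for congestion minimization and machine scheduling," *Journal of the ACM* 53 (2006) 707–721.

[8] I. Dinur, O. Regev, C. Smyth, "The hardness of 3-uniform hypergraph coloring," *Combinatorica* 25 (2005) 519–535.

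[9] R.E. Erickson, C.L. Monma, A.F. Veinott, "Send-and-split method for minimum-concave-cost network flows," *Mathematics of Operations Research* 12 (1987) 634–664.

[10] A. Filtser, "On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications," arXiv:2401.14060.

[11] M. Formann, D. Wagner, F. Wagner, "Routing through a dense channel with minimum total wire length," *Journal of Algorithms* 15 (1993) 267–283.

[12] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer-Verlag, Berlin, 1988).

[13] M. Grötschel, A. Martin, R. Weismantel, "Routing in grid graphs by cutting planes," in: G. Rinaldi, L. Wolsey, eds., *Third IPCO Conference* (1993) pp. 447–461.

[14] U. Lang, T. Schlichenmaier, "Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions," *International Mathematics Research Notices* (2005) 3625–3655.

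[15] J.R. Lee, A. Naor, "Extending Lipschitz functions via random metric partitions," *Inventiones Mathematicae* 160 (2005) 59–95.

[16] T. Leighton, S. Rao, A. Srinivasan, "Multicommodity flow and circuit switching," *Proceedings of the 31st Hawaii International Conference on System Sciences* (1998).

[17] L. Lovász, J. Spencer, K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics* 7 (1986) 151–160.

[18] H. Okamura, P.D. Seymour, "Multicommodity flows in planar graphs," *Journal of Combinatorial Theory B* 31 (1981) 75–81.

[19] P. Raghavan, C.D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica* 7 (1987) 365–374.

[20] W. Schwärzler, "On the complexity of the planar edge-disjoint paths problem with terminals on the outer boundary," *Combinatorica* 29 (2009) 121–126.
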